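# Tight Sample and Time Exponents for Global Convergence of Distributed Neural Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers networked multi-agent reinforcement learning (NMARL) with the width-$m$ policy networks of Dai, Mo, Yu, and Ren, in which each of $N$ agents keeps its weights within distance $B/\sqrt N$ of their initial values. We ask how the cost of finding the best such joint policy depends on this radius when only bounded rewards are assumed. The answer is governed by the effective radius $\rho=B\sqrt m/(mN)^p$, where $(mN)^{-p}$ is the output scale. We design a distributed algorithm that evaluates the policy gradient at randomly shrunk and perturbed parameters. With restarts and polynomial width, it finds an $\varepsilon$-optimal policy of the class in time $\mathrm{poly}\cdot\exp(O(\rho^4/((1-\gamma)^2\varepsilon^2)))$, where $\gamma$ is the discount factor. Under the Gap Exponential Time Hypothesis (Gap-ETH), this exponent is optimal in each of $\rho$, $\gamma$, and $\varepsilon$. For fixed $\gamma$ and $\varepsilon$ and $1\le\rho^4\le N$, a variant keeps the time bound and uses $Ne^{O(\rho^2)}$ episodes, an exponent that is unconditionally optimal. In contrast, ordinary policy gradient can require $e^{\Omega(N)}$ random restarts even for constant $\rho$.

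## I. Introduction

In NMARL, agents with private rewards communicate over a network to maximize their average return. Early actor-critic algorithms used linear critics and were shown to converge to stationary points [2]. Building on the single-agent analysis in [3], Dai, Mo, Yu, and Ren [1] introduced two-layer networks whose weights are projected onto a ball for each agent. Their global guarantee assumes that the $Q$-functions, and certain density ratios involving the optimal policy, are representable by the networks.

Later guarantees also use conditions that exclude poor stationary points. These include gradient domination [4], [5] and strong entropy regularization [6]. Without such conditions, product policies have suboptimal local maxima [6], and finding the best policy of a general class is statistically intractable [7]. Importance sampling can evaluate a whole class from one data set [8], but it leaves a search that is exponential in the number of parameters.

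The projection in [1] suggests a different question. Its radius $B/\sqrt N$ shrinks as the team grows, so every agent moves little, while the joint policy can move substantially. *Does this constraint alone make global optimization tractable, and what does a larger radius cost?* Table I places our answer among earlier results.

**Table I. Global guarantees for policy gradient methods**

| References | Multi-agent | Source of global optimality |
|---|---|---|
| [3] | No | Representability |
| [1] | Yes | Representability |
| [4] | No | Gradient domination |
| [5] | Yes | Gradient domination |
| [6] | Yes | Strong entropy regularization |
| This work | Yes | The radius alone, with matching lower bounds |

The contributions are as follows.

(1) We propose a distributed perturbed policy gradient algorithm. For a given effective radius, one run is globally near-optimal in the class with a probability bounded below independently of the number of agents, the dimension, and the environment.

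(2) We prove that its time exponent is optimal under Gap-ETH, and we determine the sample exponent. For fixed discount factor and small fixed accuracy, polynomially many episodes suffice up to $\rho\asymp(\log N)^{1/2}$, whereas polynomial time suffices only up to $\rho\asymp(\log N)^{1/4}$.

(3) We show that random initialization cannot replace the perturbations.

The closest algorithmic precedents are approximation schemes for dense constraint problems, free games, and mean-field free energies [9]–[11]. They treat explicitly given objectives, and we borrow their idea of guessing a little information about the optimum. Shrinking and perturbing weights is a heuristic from [12], and gradients at randomly shrunk points appear in submodular maximization [13]. Our proof combines online gradient ascent [14] with a change of measure, and adapts Laplace deconvolution [15] to softmax policies.

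Section II collects preliminaries, and Section III states the problem. Section IV presents the algorithm, which Section V analyzes. Section VI proves the lower bounds, Section VII gives an example, and Section VIII concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\Delta$ for the Laplacian. The letter $C$ denotes absolute constants. Upper bounds on time count arithmetic operations, elementary functions, random draws, feature evaluations, environment steps, and communication rounds. The symbol $\mathrm{poly}$ denotes a fixed polynomial in the numerical parameters of the problem and the sizes of the local action sets. It never involves the number of states.

### B. Network

In a consensus round, each agent replaces its value by a weighted average of its own and its neighbors' values.

**Assumption 1.** The weight matrices are doubly stochastic, have positive diagonals, and have nonzero entries at least $a_{\min}$. The union of the graphs over any $T_0$ consecutive rounds is strongly connected.

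By [16], for initial values in $[-1,1]$, all agents are within $\delta$ of the average after $O(N^2T_0a_{\min}^{-1}\ln(2N/\delta))$ rounds.

## III. NMARL Problem

### A. Description of the problem

The global state $s$ lies in an arbitrary finite set, and agent $i$ has a finite action set $\mathcal A_i$. Every agent observes the state, but only agent $i$ observes its reward $r_i(s,\boldsymbol a)$. The agents can run episodes from the initial distribution. The transition probabilities are arbitrary and unknown.

**Assumption 2.** The rewards satisfy $|r_i|\le1$.

Both assumptions hold throughout. Let $\bar r_t$ be the average reward at step $t$, and put $H=1/(1-\gamma)$. The objective is
$$J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}\bar r_t=\mathbb E_\pi[\bar r_L],$$
where $L$ is an independent length with $\mathbb P(L=\ell)=(1-\gamma)\gamma^{\ell-1}$ and mean $H$.

Fix $p\in(1/2,1)$. As in [1], the agents act independently given the state, with $\pi_{\theta_i}(a|s)\propto\exp f_i(s,a;\theta_i)$ and
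$$f_i(s,a;\theta_i)=\frac1{(mN)^p}\sum_{r=1}^m b_{i,r}\,\mathrm{ReLU}\big(\theta_{i,r}^\top\phi_i(s,a)\big).$$
Here $\phi_i(s,a)\in\mathbb R^d$ has unit norm, the signs $b_{i,r}$ are fixed, and the initial weights $\theta_{i,r}(0)\sim\mathcal N(0,I_d/d)$ are independent. A parameter is *feasible* if $\|\theta_i-\theta_i(0)\|\le B/\sqrt N$ for all $i$. Let $J^*$ be the maximum of $J(\pi_\theta)$ over feasible parameters. Define
$$\kappa=\frac{\sqrt m}{(mN)^p},\qquad \rho=\kappa B,\qquad \beta=\frac{\rho}{\sqrt N},\qquad D=H\rho^2. \tag{1}$$
We regard the effective radius $\rho$ as the input, so that $B=\rho/\kappa$.

**Definition 1.** An algorithm *solves the problem to accuracy* $\varepsilon\in(0,1)$ if it returns a feasible $\theta$ with $J(\pi_\theta)\ge J^*-\varepsilon$ with probability at least $2/3$, whenever $m$ exceeds a fixed polynomial in $N,d,H,\rho,1/\varepsilon$. The probability includes the initialization.

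### B. Policy gradient

The first lemma bounds the joint gradient independently of $N$, although its sampling variance grows with $N$.

**Lemma 1.** (i) Suppose agent $i$ uses a policy $q_{i,y_{i,t}}$ at step $t\le\ell$, where $q_{i,y}$ is positive, smooth in $y$, and satisfies
$$\sum_a q_{i,y}(a|s)\|\nabla_y\log q_{i,y}(a|s)\|^2\le G^2.$$
Define
$$S_i=\sum_{t\le\ell}\nabla\log q_{i,y_{i,t}}(a_{i,t}|s_t),\qquad S=(S_i)_{i\le N},\qquad g(\ell,y)=\mathbb E[\bar r_\ell S].$$
Then $g(\ell,y)$ is the gradient of $\mathbb E[\bar r_\ell]$ with respect to the shift $y_{i,t}\mapsto y_{i,t}+w_i$ at $w=0$, and
$$\|g(\ell,y)\|^2\le G^2\ell,\qquad \mathbb E\|S\|^2\le G^2N\ell.$$

(ii) If the logits of two joint softmax policies differ by at most $c_i$ for each agent $i$, their values differ by at most $(H\sum_i c_i^2)^{1/2}$.

The proof is in Appendix A.

**Remark 1.** Feasible logits differ from the initial logits by at most $\beta$. Every feasible value is therefore within $\sqrt D$ of the initial value. The last error term of [1, Theorem 3] has order $B^2N^{3/8}\rho^{1/4}\ge\rho^{9/4}$. For fixed $\gamma$, it can vanish only when all feasible policies have asymptotically the same value. Our concern is the regime in which $\rho$ does not tend to zero.

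### C. Local linearization

Write $\theta=\theta(0)+v/\kappa$. Feasibility then means $v\in\mathcal V=\{v:\|v_i\|\le\beta\text{ for all }i\}$. Define
$$\varphi_i(s,a)=\frac1{\sqrt m}\Big(b_{i,r}\mathbf 1\{\theta_{i,r}(0)^\top\phi_i(s,a)>0\}\,\phi_i(s,a)\Big)_{r\le m},$$
so that $\|\varphi_i\|\le1$. For every $y\in\mathbb R^{md}$, let
$$\mu_{i,y}(a|s)\propto\exp\big(f_i(s,a;\theta_i(0))+y^\top\varphi_i(s,a)\big).$$
Let $J_0(v)$ be the value of $\prod_i\mu_{i,v_i}$, and put
$$e_m=\sup_{v\in\mathcal V}\big|J(\pi_{\theta(0)+v/\kappa})-J_0(v)\big|.$$

**Lemma 2.** The linearization error satisfies
$$\mathbb E_{\rm init}[e_m^2]\le CD\sqrt d\,\big[(\rho N^{p-1/2}m^{p-1})^{2/3}+m^{-1/2}\big].$$

Appendix B proves this by a variant of the argument in [3]. Since $p<1$, a polynomial width makes $e_m\le\varepsilon/4$ with probability at least $0.9$. The function $J_0$ is still nonconcave in general.

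## IV. Distributed Perturbed Policy Gradient Algorithm

### A. Exploration policies

Parameter noise blurs a softmax policy and hence changes the objective. We cancel this effect exactly by sharpening the policy first. Define
$$\tilde\mu_{i,y}=\Big(1-\frac{\Delta_y}{64}\Big)^2\mu_{i,y},\qquad \xi=\sqrt{\tau/32}\,Z, \tag{2}$$
where $Z\sim\mathcal N(0,I_{md})$, and $\tau>0$ is independent of $Z$ with density $te^{-t}$.

**Lemma 3.** For every $y$ and $s$, $\tilde\mu_{i,y}(\cdot|s)$ is a positive probability vector, and
$$\|\nabla_y\log\tilde\mu_{i,y}(a|s)\|\le7,\qquad \mathbb E_\xi[\tilde\mu_{i,y+\xi}(a|s)]=\mu_{i,y}(a|s).$$
Both $\tilde\mu_{i,y}(\cdot|s)$ and its gradient are computable in polynomial time.

The proof is in Appendix C.

**Remark 2.** A single factor $1-\Delta/64$ would undo noise with exponential $\tau$. That choice has $\mathbb E[1/\tau]=\infty$, which would make the relative entropy below infinite. The square in (2) gives $\mathbb E[1/\tau]=1$.

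### B. The algorithm

The critic step uses Monte Carlo rewards and replaces the temporal-difference critic of [1]. The agents share two random scalars per iteration.

**Algorithm 1: Distributed perturbed policy gradient**

Given $K$, set $v(1)=0$ and $\eta=\rho/(17\sqrt{HK})$. For $k=1,\dots,K$, perform the following steps.

1. **Perturbation step.** Draw a common $u\sim\mathrm{Unif}[0,1]$ and a common length $L$. For $t\le L$, agent $i$ draws independent copies $(\tau_{i,t},\xi_{i,t})$ as in (2) and sets
$$y_{i,t}=u\,v_i(k)+\xi_{i,t}.$$
2. **Distributed critic step.** Keeping $y$ fixed, run $N$ episodes of length $L$ with the policies $\tilde\mu_{i,y_{i,t}}$. For episode $j$, agent $i$ records its score $S_i^j$. By consensus, it obtains an estimate $\hat r_i^j$ of the final average reward with error at most $(NK)^{-1/2}$.
3. **Decentralized actor step.** Agent $i$ computes $\hat g_i=\frac1N\sum_j\hat r_i^jS_i^j$. It obtains $v_i(k+1)$ by projecting $v_i(k)+\eta\hat g_i$ onto the ball of radius $\beta$.

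Return $\theta(k)=\theta(0)+v(k)/\kappa$ for $k=1,\dots,K$.

## V. Global Convergence of the Algorithm

The initialization is fixed in this section.

### A. Preliminary results

Call $\omega=(u,L,(\tau_{i,t},\xi_{i,t})_{i,t})$ the *seed* of an iteration, and let $P_1$ be its law. From now on, $g(\ell,y)$ refers to the policies $\tilde\mu$.

**Lemma 4.** (i) For every $w$, we have $\mathbb E_{P_1}\big[g\big(L,(w_i+\xi_{i,t})_{i,t}\big)\big]=\nabla J_0(w)$.

(ii) Conditionally on the past and the current seed,
$$\|\mathbb E\hat g-g(L,y)\|\le7\sqrt{L/K},\qquad \mathbb E\|\hat g\|^2\le289L. \tag{3}$$

The proof is in Appendix D.

Let $v^*$ maximize $J_0$ on $\mathcal V$. Let $Q_1$ be the law obtained from $P_1$ by adding $(1-u)v_i^*$ to every $\xi_{i,t}$. This law is used only in the analysis.

**Lemma 5.** Suppose the seeds are independent with law $Q_1$, and the gradient estimates satisfy (3). Then, with probability at least $1/2$,
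$$\max_{k\le K}J_0(v(k))\ge J_0(v^*)-62\sqrt{D/K}. \tag{4}$$

*Proof.* Under $Q_1$, the parameter $y_{i,t}$ is $uv_i(k)+(1-u)v_i^*$ plus noise distributed as in (2). By Lemma 4(i), conditionally on the past,
$$\begin{aligned}\mathbb E[g(L,y)]^\top(v^*-v(k))&=\int_0^1\nabla J_0\big(uv(k)+(1-u)v^*\big)^\top(v^*-v(k))\,du\\&=J_0(v^*)-J_0(v(k)).\end{aligned}\tag{5}$$
Since projection is nonexpansive,
$$2\eta\,\hat g^\top(v^*-v(k))\le\|v(k)-v^*\|^2-\|v(k+1)-v^*\|^2+\eta^2\|\hat g\|^2.$$
Sum over $k$ and take expectations. Using (3), (5), $\|v^*\|\le\rho$, and $\|v^*-v(k)\|\le2\rho$, we obtain
$$\sum_{k=1}^K\mathbb E[J_0(v^*)-J_0(v(k))]\le\frac{\rho^2}{2\eta}+\frac{289\eta HK}{2}+14\rho\sqrt{HK}=31\sqrt{DK}.$$
The gaps are nonnegative, so Markov's inequality applied to their average proves (4). ∎

Identity (5) takes the place of gradient domination. It remains to bound the cost of not knowing $v^*$.

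### B. Global convergence

**Theorem 1.** For every $K\ge1$, one run of Algorithm 1 satisfies
$$\mathbb P\Big(\max_{1\le k\le K}J(\pi_{\theta(k)})\ge J^*-62\sqrt{D/K}-2e_m\Big)\ge\tfrac14e^{-11KD}.$$

*Proof.* The laws $P_1$ and $Q_1$ have the same marginal on $(u,L,\tau)$. Given these variables, both are Gaussian with the same covariance, and their relative entropy is
$$\Sigma=16(1-u)^2\sum_{i}\sum_{t\le L}\frac{\|v_i^*\|^2}{\tau_{i,t}}. \tag{6}$$
Hence $\mathrm{KL}(Q_1\|P_1)=\mathbb E\Sigma\le16D/3$.

Let $P$ and $Q$ be the laws of a whole run with seeds from $P_1$ and $Q_1$, respectively. Given the seeds, the two runs have the same law. Therefore $\mathrm{KL}(Q\|P)\le16KD/3$.

Let $\mathcal E$ be the event (4). The data processing inequality gives
$$\mathrm{KL}(Q\|P)\ge Q(\mathcal E)\ln\frac1{P(\mathcal E)}-\ln2.$$
Lemma 5 gives $Q(\mathcal E)\ge1/2$, and so $P(\mathcal E)\ge\frac14e^{-32KD/3}$. Passing from $J_0$ to the neural objective costs at most $2e_m$. ∎

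The probability in Theorem 1 depends only on $K$ and $D$. Restarts therefore give the following guarantee.

**Corollary 1.** Algorithm 1 with restarts solves the problem to accuracy $\varepsilon$ in expected time
$$\mathrm{poly}\cdot\exp\Big(\frac{C\rho^4}{(1-\gamma)^2\varepsilon^2}\Big).$$

*Proof.* By Lemma 2 and a rescaling of $\varepsilon$, it suffices to reach a gap of $\varepsilon+2e_m$ with probability $0.9$. If $D\le\varepsilon^2$, return $\theta(0)$, as Remark 1 permits.

Otherwise take $K=\lceil124^2D/\varepsilon^2\rceil$ and perform $R=\lceil12e^{11KD}\rceil$ runs. With probability at least $1-e^{-3}>0.95$, some run satisfies (4), and so has an iterate that is $\varepsilon/2$-optimal for $J_0$.

Evaluate $J_0$ at each iterate using $O(\varepsilon^{-2}\ln(RK))$ episodes and consensus. By Hoeffding's inequality, all estimates held by agent 1 have error at most $\varepsilon/4$ with probability $0.95$. Agent 1 selects the best estimate, and its index is flooded through the network. ∎

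### C. Reusing episodes

The restarts do not need fresh episodes if the agents pool their data.

**Theorem 2.** Fix $\gamma$ and $\varepsilon$, and suppose $1\le\rho^4\le N$. With pooled data, the problem can be solved to accuracy $\varepsilon$ using $Ne^{O(\rho^2)}$ nonadaptively collected episodes and time $\mathrm{poly}\cdot e^{O(\rho^4)}$. The constants in the exponents depend only on $\gamma$ and $\varepsilon$.

*Proof.* Again it suffices to find an $\varepsilon$-maximizer of $J_0$ with probability $0.9$. Set the rewards after step $T=\lceil H\ln(8/\varepsilon)\rceil$ to zero. This changes $J_0$ by at most $\varepsilon/8$, and Lemmas 4 and 5 apply to the truncated objective. Seeds now contain noise only for $t\le\min\{L,T\}$, and $\hat g=0$ when $L>T$. Take $K=\lceil248^2D/\varepsilon^2\rceil=O(\rho^2)$.

*Step 1: a short list contains a suitable seed.* We use truncated rejection sampling, in the spirit of [17]. Under $Q_1$, given $(u,L,\tau)$, the variable $\lambda=\ln(dQ_1/dP_1)$ has law $\mathcal N(\Sigma,2\Sigma)$. By (6), $\Sigma$ is at most $16\beta^2$ times a sum of $NT$ independent copies of $1/\tau$.

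For independent centered variables, $\mathbb E|\sum_j X_j|^{3/2}\le2\sum_j\mathbb E|X_j|^{3/2}$ [18]. Since $\mathbb E\tau^{-3/2}<\infty$, Markov's inequality gives
$$Q_1(\Sigma>\Sigma_0)\le CA^{-3/2}N^{-1/2},\qquad \Sigma_0=16(1+A)T\rho^2.$$
Because $\sqrt N\ge\rho^2$, a constant $A$ makes this probability at most $1/(32K)$. Chebyshev's inequality then gives
$$Q_1(\lambda>\Lambda)\le\frac1{16K},\qquad \Lambda=\Sigma_0+8\sqrt{K\Sigma_0}=O(\rho^2).$$

Draw $M=\lceil2e^\Lambda\ln(16K)\rceil$ seeds from $P_1$. Accept each with probability $e^{\lambda-\Lambda}\mathbf 1\{\lambda\le\Lambda\}$. Select the first accepted seed, or the first seed if none is accepted. The latter event has probability at most $1/(16K)$, and an accepted seed has law $Q_1(\cdot\mid\lambda\le\Lambda)$. The selected seed is thus within total variation $1/(8K)$ of $Q_1$. This selection is used only in the analysis.

*Step 2: one batch serves every iterate.* Draw $K$ independent lists of $M$ seeds. For each seed with $L\le T$, collect $n=\lceil NT^2e^{49T\rho^2}\rceil$ episodes with the policies $\tilde\mu_{i,\xi_{i,t}}$. Given $v\in\mathcal V$, put $y_{i,t}=uv_i+\xi_{i,t}$. Estimate $g(L,y)$ by averaging $W\bar r_LS$, where $S$ is evaluated at $y$ and
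$$W=\prod_{i,\;t\le L}\frac{\tilde\mu_{i,y_{i,t}}(a_{i,t}|s_t)}{\tilde\mu_{i,\xi_{i,t}}(a_{i,t}|s_t)}.$$

By Lemma 3, each factor equals $e^X$ with $|X|\le7\beta$. Given the earlier actions and states, the cumulant generating function $\psi$ of $X$ satisfies $\psi(0)=\psi(1)=0$ and $\psi''\le49\beta^2$. Hence $\psi(2)\le49\beta^2$, and $\mathbb EW^2\le e^{49T\rho^2}$. Since $\|S\|^2\le49NT^2$, the estimate is unbiased with total variance at most $49$. It therefore satisfies (3).

*Step 3: enumeration.* Run the actor recursion for each of the $M^K$ choices of one seed per list. For the choice made in Step 1, $v(k)$ is independent of list $k$ and its episodes. This run is within total variation $1/8$ of a run covered by Lemma 5. With probability at least $3/8$, some iterate is therefore $\varepsilon/4$-optimal for the truncated objective. Seven independent repetitions raise this probability above $0.95$ and produce $e^{O(\rho^4)}$ candidates.

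Evaluate all candidates by importance sampling from one fresh batch of the initial policy. The calculation in Step 2, now with $|X|\le2\beta$, bounds the second moments by $e^{4T\rho^2}$. Median-of-means estimation and a union bound give accuracy $\varepsilon/4$ for all candidates, with probability $0.95$, from $e^{O(\rho^2)}$ episodes. Truncation, optimization, and selection lose at most $\varepsilon/4$, $\varepsilon/4$, and $\varepsilon/2$, respectively. ∎

## VI. Optimality of the Exponents

### A. Preliminary results

All hard instances have identical local rewards, $\mathcal A_i=\{-1,1\}$, $d=1$, and $\phi_i(s,a)=a$. Since $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)=x$, agent $i$ has mean action $\tanh h_i$, where
$$h_i=\frac1{2(mN)^p}\sum_rb_{i,r}\theta_{i,r}.$$
Its feasible range is exactly $[h_i^0-\beta/2,\,h_i^0+\beta/2]$, where $h_i^0\sim\mathcal N(0,\kappa^2/4)$.

Call the policy with parameter $h-h^0$ *centered*. The mean vectors of centered policies fill the cube $[-\bar x,\bar x]^N$, where
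$$\bar x=\tanh(\beta/2)\ge\min\{\beta,1\}/3.$$
By Lemma 1(ii), centering changes $J$ by at most $\sqrt H\|h^0\|$. Moreover, $\mathbb E\|h^0\|^2=(mN)^{1-2p}/4$. Since $p>1/2$, we may take a polynomial width for which this change is at most $\varepsilon/4$ with probability $0.99$.

Randomized Gap-ETH [19] asserts that, for some $\delta>0$, exponential time in the number of variables is needed to distinguish satisfiable linear-size 3-CNF formulas from those in which every assignment violates a $\delta$ fraction of the clauses. The linear-size reductions of [20], followed by greedy edge coloring, give the following standard consequence.

**Fact 1.** Under randomized Gap-ETH, there are constants $\chi,\alpha,c_0>0$ with the following property. No algorithm with expected time $O(2^{c_0n})$ finds, with probability $0.6$, a cut within $\alpha n$ edges of the maximum in every $n$-vertex graph whose edges are partitioned into $\chi$ given matchings.

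### B. Lower bounds

**Theorem 3.** There are constants $c,\varepsilon_0>0$ such that the following statements hold for $\varepsilon\le\varepsilon_0$.

(i) An algorithm that solves the problem with at most $n$ episodes must satisfy
$$n+1\ge\tfrac18\exp\big(\min\{\rho^2,N\}/72\big).$$

(ii) Under randomized Gap-ETH, no finite-precision algorithm solves the problem in expected time
$$\mathrm{poly}\cdot\exp\Big(\frac{c\rho^4}{(1-\gamma)^2\varepsilon^2}\Big).$$
This remains true when any two of $\rho$, $\gamma$, and $\varepsilon$ are fixed.

*Proof of (i).* Assume $\varepsilon\le1/4$, and draw $w$ uniformly from $\{-1,1\}^N$. Let the state record the first joint action $\boldsymbol a_1$, and pay $\mathbf 1\{w^\top\boldsymbol a_1\ge N\bar x/2\}$ at every step. Put $q=e^{-N\bar x^2/8}$. It suffices to prove $n+1\ge1/(8q)$, so assume $q\le1/8$.

By Hoeffding's inequality, the centered policy with mean $\bar xw$ has value at least $1-q$. The output therefore has value at least $1/2$ with probability at least $0.65$, and expected value at least $0.3$.

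Any action chosen independently of $w$ is rewarded with probability at most $q$. Append one test episode of the output policy, and couple the interaction with the same environment having zero rewards. A union bound shows that the expected value is at most $(n+1)q$. This proves (i).

*Proof of (ii).* Set $\sigma=24\chi\varepsilon/\alpha$. Choose $\varepsilon_0\le1/4$ so that $\sigma\le1/81$ and $\chi\sigma^2\le10\alpha$. We encode any graph from Fact 1 with
$$n\le\min\big\{N,\,(D/(648\sigma))^2\big\}. \tag{7}$$

*Step 1: encoding vertices.* Let $T=\lfloor H\rfloor$, and let the state record the first $T$ joint actions. Assign disjoint groups of $\lfloor N/n\rfloor$ agents to the vertices. Let $\ell$ be the largest odd integer not exceeding $T\lfloor N/n\rfloor$, so that $\ell\ge HN/(8n)$. Let $\mathrm{Maj}_j$ be the majority of $\ell$ fixed recorded actions of group $j$.

Under centered policies, these majorities are independent. By monotonicity and continuity, each mean ranges freely over an interval $[-w_0,w_0]$. When all inputs have mean $x$ with $x^2\le1/\ell$, the derivative of the expected majority is
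$$\ell\binom{\ell-1}{(\ell-1)/2}\Big(\frac{1-x^2}{4}\Big)^{(\ell-1)/2}\ge\frac12\sqrt{\frac\ell2}\ge\frac{\sqrt\ell}{3}.$$
Consequently, by (7),
$$w_0^2\ge\frac{\min\{1,\bar x^2\ell\}}9\ge\frac{\min\{1,D/(8n)\}}{81}\ge\frac{\sigma}{\sqrt n}.$$
Put $w=\sqrt\sigma\,n^{-1/4}$ and $Y_j=(w/w_0)\mathrm{Maj}_j$. Then $|Y_j|\le1$ and $\mathbb EY_j=wz_j$, where $z$ ranges over all of $[-1,1]^n$.

*Step 2: encoding edges.* Let $E_1,\dots,E_\chi$ be the matchings, with union $E$. Pay zero before step $T$, and from step $T$ onward pay
$$F=\frac1{2\chi}\sum_{l=1}^\chi\mathrm{Im}\prod_{\{j,k\}\in E_l}\Big(1-\frac{\mathrm i\,Y_jY_k}{\sqrt n}\Big).$$
Each product has modulus at most $e^{1/4}$, so $|F|\le1$. Also, $J=\gamma^{T-1}\mathbb EF$ and $\gamma^{T-1}\ge1/e$.

The factors within a matching are independent, with means $1-\mathrm i\sigma z_jz_k/n$. In each product of means, the odd terms of order at least three total at most $\sinh(\sigma/2)-\sigma/2\le\sigma^3/40$ in absolute value. With $\mathrm{cut}(z)=\sum_{\{j,k\}\in E}(1-z_jz_k)/2$, it follows that
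$$\Big|\mathbb EF-\frac{\sigma}{\chi n}\Big(\mathrm{cut}(z)-\frac{|E|}2\Big)\Big|\le\frac{\sigma^3}{80}. \tag{8}$$

*Step 3: decoding.* The environment can be simulated in polynomial time with rewards accurate to $\varepsilon/4$. After centering, an $\varepsilon$-optimal output is $2\varepsilon$-optimal for the exact rewards. Its vector $z$ is computable by dynamic programming. By (8),
$$\max\mathrm{cut}-\mathrm{cut}(z)\le\chi n\Big(\frac{6\varepsilon}{\sigma}+\frac{\sigma^2}{40}\Big)\le\frac{\alpha n}2.$$
Since $\mathrm{cut}$ is multilinear, $z$ can be rounded to signs one coordinate at a time without loss. The procedure succeeds with probability at least $0.65$.

Finally, given a large $n$, take $N=n$ and choose the free parameter so that $n\le(D/(648\sigma))^2\le2n$. All parameters are then polynomial in $n$, and $D^2/\varepsilon^2=O(n)$. A sufficiently small $c$ contradicts Fact 1. ∎

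For fixed $\gamma$ and $\varepsilon\le\varepsilon_0$, and $1\le\rho^4\le N$, Theorems 2 and 3 give $e^{\Theta(\rho^2)}$ episodes and, under Gap-ETH, $e^{\Theta(\rho^4)}$ time, up to polynomial factors. The reduction allows every $N\ge n$, so it also yields the two thresholds stated in Section I.

## VII. Comparison With Random Initialization

This section shows that restarting ordinary ascent does not give Theorem 1. Use the binary policies of Section VI with $\rho=13$ and an initialization satisfying $\|h^0\|\le0.1$. At every step, pay
$$\tfrac12\big[\cos Y-\cos(Y/2)\big],\qquad Y=N^{-1/2}\sum_ia_{i,1}.$$

**Proposition 1.** Let $N$ be large, and let the agents start from independent, symmetrically distributed, feasible displacements $\theta_i-\theta_i(0)$. With probability at least $1-2e^{-N/105}$, every continuous feasible path from this point along which $J$ is nondecreasing stays below $J^*-0.7$.

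*Proof.* Let $x_i$ be the mean action of agent $i$, and put $X=N^{-1/2}\sum_ix_i$. Since $\|x\|\le6.6$, for $t\in\{1/2,1\}$ we have
$$\mathbb Ee^{\mathrm itY}=\prod_i\Big(\cos\frac t{\sqrt N}+\mathrm ix_i\sin\frac t{\sqrt N}\Big)=e^{-t^2/2+\mathrm itX}+O(1/N).$$
Thus $J=\Psi(X)+O(1/N)$ uniformly, where
$$\Psi(X)=\tfrac12\big[e^{-1/2}\cos X-e^{-1/8}\cos(X/2)\big].$$
Centering changes $X$ by at most $0.1$. By Hoeffding's inequality, the starting point has $|X|\le1$ with the stated probability.

On $[-1,1]$ we have $\Psi>-0.28$, whereas $\Psi(\pm\pi)<-0.30$. The path therefore remains in $|X|<\pi$, where $\Psi\le0$. However, $X=2\pi$ is feasible for large $N$, and $\Psi(2\pi)>0.74$. ∎

Proposition 1 covers exact projected gradient ascent with step size at most the inverse smoothness constant, since $J$ is then nondecreasing along each update segment. That method needs $e^{\Omega(N)}$ restarts here. At any fixed accuracy, Algorithm 1 needs a number of restarts independent of $N$.

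## VIII. Conclusions

The projection radius of distributed neural policy gradient controls the worst-case cost of finding the best feasible policy. At fixed discount factor and accuracy, the sample exponent is quadratic in the effective radius, and under Gap-ETH the time exponent is quartic. The results concern algorithms that return a feasible policy and compete with the best feasible policy. The constants are large and have not been optimized. It remains open to determine the sharp dependence of the sample exponent on $\gamma$ and $\varepsilon$, and to treat networks too narrow to be linearized.

## Appendix

### A. Proof of Lemma 1

Differentiating the trajectory probability gives the gradient formula. Order the $N\ell$ actions by time and then by agent. Their scores are martingale differences, and hence
$$\mathbb E(w^\top S)^2\le G^2\ell\|w\|^2,\qquad \mathbb E\|S_i\|^2\le G^2\ell.$$
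Since $|\bar r_\ell|\le1$, the Cauchy–Schwarz inequality gives $|w^\top g|\le G\sqrt\ell\,\|w\|$. This proves (i).

For (ii), interpolate the logits as $f_i+y_i(f_i'-f_i)/c_i$ with $y_i\in[0,c_i]$, keeping agents with $c_i=0$ fixed. Each score has variance at most one. By (i), the gradient of $J$ has norm at most $\mathbb E\sqrt L\le\sqrt H$. Integrating from $0$ to $(c_i)_i$ proves (ii). ∎

### B. Proof of Lemma 2

For real $z,\delta$ and $h>0$,
$$\big|\mathrm{ReLU}(z+\delta)-\mathrm{ReLU}(z)-\mathbf 1\{z>0\}\delta\big|\le|\delta|\mathbf 1\{|z|\le|\delta|\}\le|\delta|\mathbf 1\{|z|\le h\}+\frac{\delta^2}h.$$
Put $\nu=B/\sqrt{mN}=\rho N^{p-1/2}m^{p-1}$ and
$$U_i=\sup_{\|x\|=1}\frac1m\#\{r:|\theta_{i,r}(0)^\top x|\le h\}.$$
Sum over the neurons and apply the Cauchy–Schwarz inequality. The neural and linearized logits of agent $i$ then differ by at most $c_i=\beta(\sqrt{U_i}+\nu/h)$, uniformly over inputs and feasible parameters.

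Each slab $\{w:|w^\top x|\le h\}$ has probability at most $h\sqrt d$. These slabs form a class of VC dimension $O(d)$, so their expected uniform empirical deviation is at most $C\sqrt{d/m}$ [21, Theorem 8.3.23]. Hence $\mathbb EU_i\le h\sqrt d+C\sqrt{d/m}$. Take $h=\nu^{2/3}$ and use $e_m^2\le H\sum_ic_i^2$ from Lemma 1(ii). ∎

### C. Proof of Lemma 3

Fix $i$ and $s$. Write $\mu_a=\mu_{i,y}(a|s)$, and let $\partial_b$ denote differentiation in the logit of action $b$. For a monomial $M=\mu_{a_1}\cdots\mu_{a_j}$,
$$\partial_bM=M\Big(\sum_{l\le j}\mathbf 1\{a_l=b\}-j\mu_b\Big).$$
The resulting terms have degree at most $j+1$. Their absolute values, summed over $b$, total at most $2jM$. Induction gives
$$\sum_{b_1,\dots,b_k}|\partial_{b_1}\cdots\partial_{b_k}\mu_a|\le2^kk!\,\mu_a.$$
By the chain rule and $\|\varphi_i\|\le1$, the norms of
$$\nabla\mu_a,\quad\Delta\mu_a,\quad\nabla\Delta\mu_a,\quad\Delta^2\mu_a,\quad\nabla\Delta^2\mu_a$$
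are at most $2$, $8$, $48$, $384$, and $3840$ times $\mu_a$, respectively. These expansions have $O(|\mathcal A_i|^5)$ terms, which proves the claim on computation.

Since $\tilde\mu=\mu-\Delta\mu/32+\Delta^2\mu/4096$, we obtain
$$\tilde\mu_a\ge\tfrac{21}{32}\mu_a,\qquad \|\nabla\tilde\mu_a\|\le\tfrac{71}{16}\mu_a\le7\tilde\mu_a.$$
Moreover, $\sum_a\tilde\mu_a=(1-\Delta/64)^2\,1=1$.

For a bounded smooth function $h$ with bounded derivatives, let $\mathsf P_th(y)=\mathbb Eh(y+\sqrt{t/32}\,Z)$. The heat equation gives
$$\frac d{dt}\big(e^{-t}\mathsf P_th\big)=-e^{-t}\mathsf P_t(1-\Delta/64)h.$$
Therefore $\int_0^\infty e^{-t}\mathsf P_t(1-\Delta/64)h\,dt=h$. The variable $\tau$ is a sum of two independent unit exponentials, so two applications of this identity give $\mathbb E\tilde\mu_{i,y+\xi}=\mu_{i,y}$. ∎

### D. Proof of Lemma 4

For (i), fix a trajectory of length $\ell$. Its probability is a product of environment probabilities and one factor $\tilde\mu_{i,w_i+\xi_{i,t}}(a_{i,t}|s_t)$ for each pair $(i,t)$. These factors involve independent noises. By Lemma 3, the expected product is the probability of the same trajectory under $\prod_i\mu_{i,w_i}$. Averaging the final reward over trajectories, noises, and $L$ therefore gives $J_0(w)$. The bound $\|g(L,y)\|\le7\sqrt L$ from Lemmas 1 and 3 justifies differentiating under the expectation.

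For (ii), write $\hat g=\bar g+e$, where $\bar g$ uses the exact average rewards. Then $\mathbb E\bar g=g(L,y)$, and Lemma 1 gives
$$\mathbb E\|\bar g\|^2\le49L+\frac{49NL}{N}=98L.$$
The consensus accuracy and Jensen's inequality give
$$\mathbb E\|e\|^2\le\frac{\mathbb E\|S\|^2}{NK}\le\frac{49L}K.$$
Both bounds in (3) follow, since $\sqrt{98}+7<17$. ∎

## References

[1] P. Dai, Y. Mo, W. Yu, and W. Ren, "Distributed neural policy gradient algorithm for global convergence of networked multi-agent reinforcement learning," arXiv:2505.24113, 2025.

[2] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Fully decentralized multi-agent reinforcement learning with networked agents," in *Proc. ICML*, 2018.

[3] L. Wang, Q. Cai, Z. Yang, and Z. Wang, "Neural policy gradient methods: Global optimality and rates of convergence," in *Proc. ICLR*, 2020.

[4] U. Sherman, T. Koren, and Y. Mansour, "Convergence and sample complexity of first-order methods for agnostic reinforcement learning," arXiv:2507.04406, 2025.

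[5] W. Wang, Z. Zhang, J. Huang, and J. Liu, "Localized deep neural actor-critic for decentralized multi-agent reinforcement learning: Finite-time global convergence guarantees," arXiv:2612.33575, 2026.

[6] Y. Zhang, Y. Murthy, L. Shi, and A. Wierman, "Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies," arXiv:2611.04072, 2026.

[7] A. Krishnamurthy, G. Li, and A. Sekhari, "The role of environment access in agnostic reinforcement learning," arXiv:2504.05405, 2025.

[8] L. Peshkin and C. R. Shelton, "Learning from scarce experience," in *Proc. ICML*, 2002.

[9] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," in *Proc. STOC*, 1995.

[10] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *Proc. CCC*, 2014.

[11] V. Jain, F. Koehler, and A. Risteski, "Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective," in *Proc. STOC*, 2019.

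[12] J. T. Ash and R. P. Adams, "On warm-starting neural network training," in *Proc. NeurIPS*, 2020.

[13] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," in *Proc. ICML*, 2022.

[14] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[15] H. Hong and E. Tamer, "A simple estimator for nonlinear error in variable models," *J. Econometrics*, vol. 117, 2003.

[16] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, 2009.

[17] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[18] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.

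[19] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016; P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in *Proc. ICALP*, 2017.

[20] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
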